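\documentclass[11pt,oneside]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\de}{\,\mathrm{d}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Probing the von Neumann entropy of graphs]{The worst-case error in the computation of the von Neumann entropy of graphs via probing methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the accuracy of probing methods for the von Neumann entropy of an $n\times n$ symmetric $M$-matrix $A$ with unit trace, such as the density matrix of a weighted graph. For a distance-$d$ coloring, polynomial approximation gives an error bound of order $n\|A\|_2/d^2$. We prove that for $d\ge2$ the worst-case error is of order exactly $d^{-3}$, with no dependence on the size, the degrees, the weights or the spectrum. The same coloring provides a computable upper bound, so that the entropy is enclosed in an interval of length $O(d^{-3})$. The analysis extends to $\tr(A^\alpha)$, and it gives the optimal decay rate for the entries of fractional powers of graph Laplacians. Both the cubic rate and the independence of the dimension fail for general density matrices.
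\end{abstract}

\maketitle

\section{Introduction}

For a symmetric positive semidefinite matrix $A\in\mathbb{R}^{n\times n}$, let
$$S(A)=\tr(-A\log A),$$
with $0\log0=0$. When $\tr(A)=1$ this is the von Neumann entropy. The choice $A=L/\tr(L)$, where $L$ is the Laplacian of an undirected graph with nonnegative weights, defines the entropy of the graph \cite{BGS}.

Probing methods \cite{TS,FSS} approximate $S(A)$ without diagonalizing $A$. The nodes of the graph of $A$ are colored so that two nodes of the same color are at distance larger than $d$, and one quadratic form is computed for each color. Benzi, Rinelli and Simunec \cite{BRS} proved that the error is at most $n\|A\|_2/(2(d^2-1))$, and that for $M$-matrices the approximation is a lower bound. They found the error bound pessimistic and, having no cheap a posteriori estimate, selected $d$ by fitting a model $Cq^d/d^k$ to the error. Polynomial approximation suggests $k=2$, but they report that $k=3$ sometimes fits better \cite[Section~5.1]{BRS}.

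This leads us to ask how large the probing error can be over \emph{all} weighted graphs and \emph{all} distance-$d$ colorings. It is not evident that this supremum is finite, since $n\|A\|_2$ is at least the ratio of the largest degree to the mean degree. For $d=1$ it is in fact infinite. We show that for every $d\ge2$
\begin{equation}\label{eq:intro}
\frac{2}{(d+1)^3}\;\le\;\sup\,(\text{probing error for the graph entropy})\;\le\;\frac{2000}{(d+5)^3}.
\end{equation}
The upper bound holds for all symmetric $M$-matrices with unit trace (Theorem~\ref{thm:main}). It also bounds the distance between the probing approximation and a computable upper bound for $S(A)$, so it comes with an a posteriori certificate. For the traces $\tr(A^\alpha)$, $0<\alpha<2$, $\alpha\neq1$, which determine the R\'enyi entropies, the sharp rate is $d^{-1-2\alpha}$. We also obtain the decay rate $\dist(i,j)^{-1-2\alpha}$ for the entries of $L^\alpha$. This improves on the exponent $-2\alpha$ proved by Schweitzer \cite{Sch} and decides his conjecture that the exponent $-4\alpha$ is valid.

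As far as we know, earlier bounds for deterministic probing on general graphs rest on uniform polynomial approximation or on an assumed decay of the entries of the matrix function; see \cite{FSS,BRS,HMS}, and \cite{FRS,EKN} for stochastic variants. The result closest in spirit to ours is due to Lyons and Oveis Gharan \cite{LO}. They show that an unweighted graph has few small eigenvalues, and use this to analyze a local algorithm for counting spanning trees. A weighted graph can have a constant fraction of arbitrarily small eigenvalues, so we argue differently. A walk joining two nodes of the same color crosses about $d/2$ spheres around its endpoint. We charge its contribution to the nodes on these spheres and show that each node receives a bounded charge, which produces the additional factor $1/d$. The tools are classical: balayage and ground state transforms on networks \cite{LP}, Gauss--Radau bounds \cite{GM}, and energy estimates of Saint-Venant type \cite{Tou}.

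Section~\ref{sec:prop} introduces the two-sided enclosure and its integral expression. Section~\ref{sec:M} contains the main error bound. In Section~\ref{sec:lap} we derive a bound with a smaller constant in terms of the largest degree, together with the decay estimate. Section~\ref{sec:sharp} shows that the rates are sharp and that the hypotheses are needed. Section~\ref{sec:impl} comments on the use of the bounds, and Section~\ref{sec:concl} concludes.

\section{Properties of the probing approximation}\label{sec:prop}

\subsection{Probing methods}

The graph of a symmetric matrix $A$ has an edge $\{i,j\}$ whenever $i\ne j$ and $[A]_{ij}\neq0$, and $\dist(i,j)$ is the least number of edges in a walk from $i$ to $j$. A \emph{distance-$d$ coloring} is a partition $V_1,\dots,V_s$ of the nodes in which distinct nodes of the same set are at distance larger than $d$. We write $i\sim j$ if $i$ and $j$ have the same color. With $v_\ell=\sum_{i\in V_\ell}e_i$, the probing approximation of $\tr(f(A))$ is
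$$\T_d(f(A))=\sum_{\ell=1}^s v_\ell^Tf(A)v_\ell .$$
Its error is at most $2n$ times the error of the best uniform approximation of $f$ by polynomials of degree $d$ on the spectral interval \cite{FSS}. For the entropy this gives the following result, which we recall for comparison.

\begin{theorem}[{\cite[Corollary~3.2]{BRS}}]\label{thm:old}
If the spectrum of $A$ lies in $[0,b]$ and $d\ge2$, then
$$|S(A)-\T_d(-A\log A)|\le\frac{nb}{2(d^2-1)}.$$
\end{theorem}

We pair $\T_d$ with a second approximation. For $r\ge1$ let
$$B_r(j)=\{x:\dist(x,j)<r\},\qquad \Sigma_r(j)=\{x:\dist(x,j)=r\},$$
and let $A[B]$ be the principal submatrix indexed by $B$. Define
$$\U_r(f(A))=\sum_{j=1}^n\big[f(A[B_r(j)])\big]_{jj}.$$
Submatrix approximations of this kind are well known; see \cite[Sections~4 and~5.2]{HMS}, where they too are analyzed by polynomial approximation. Throughout the paper,
$$R=\lfloor d/2\rfloor .$$

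\subsection{Integral expressions}

For $0<\alpha<2$ and $z\ge0$, put
\begin{equation}\label{eq:f}
f_\alpha(z)=\int_0^\infty\Big(1-\frac{t}{z+t}-\frac{z}{1+t}\Big)t^{\alpha-1}\de t
=\begin{cases}-z\log z,&\alpha=1,\\[2pt] \dfrac{\pi}{\sin\pi\alpha}\,(z^\alpha-z),&\alpha\ne1.\end{cases}
\end{equation}
The case $\alpha=1$ is the representation used in \cite[Section~2.1]{BRS}. For $t>0$ write $A_t=A+tI$ and $G=A_t^{-1}$; the dependence on $t$ is usually left implicit. For every positive semidefinite $A$, \eqref{eq:f} gives
\begin{equation}\label{eq:offdiag}
[f_\alpha(A)]_{ij}=-\int_0^\infty t^\alpha G_{ij}\de t\qquad\text{if }\dist(i,j)\ge2 .
\end{equation}

From now on, unless stated otherwise, $A$ is a symmetric $M$-matrix, that is, a positive semidefinite matrix with nonpositive off-diagonal entries. Let $a_x=[A]_{xx}$, $c_{xy}=-[A]_{xy}\ge0$ for $x\ne y$, and $c_{xx}=0$. A node with $a_x=0$ is isolated and contributes nothing to $\tr$, $\T_d$ or $\U_r$, so we assume $a_x>0$.

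We use two standard facts \cite[Chapter~6]{BP}. First, $A_t$ and its principal submatrices have entrywise nonnegative inverses. Second, there is a vector $u>0$ with $Au\ge0$, obtained by taking a Perron vector in each irreducible block. We fix such a $u$. Since $A_tu\ge tu$, we have
\begin{equation}\label{eq:Gu}
Gu\le u/t .
\end{equation}

Let $g_j^r\ge0$ be the $j$-th column of $(A_t[B_r(j)])^{-1}$, extended by zero, and let
$$h_j^r=e_j-A_tg_j^r$$
be its residual.

\begin{lemma}\label{lem:local}
For all $j$ and $r\ge1$ the following hold.
\begin{enumerate}
\item[(a)] The vector $h_j^r$ is nonnegative and supported on $\Sigma_r(j)$, and $Ge_j=g_j^r+Gh_j^r$.
\item[(b)] $h_j^r(x)\le u_j/u_x$ for all $x$.
\item[(c)] $g_j^{r+1}(j)-g_j^r(j)\ge\sum_x h_j^r(x)^2/(a_x+t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The residual vanishes on $B_r(j)$, and elsewhere $h_j^r(x)=\sum_yc_{xy}g_j^r(y)$. This gives (a). Part (b) follows from $u^Th_j^r=u_j-(A_tu)^Tg_j^r\le u_j$.

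For (c), let $y=g_j^{r+1}-g_j^r$. This vector is supported on $B_{r+1}(j)$, and $A_ty=h_j^r-h_j^{r+1}$, which coincides with $h_j^r$ on $B_{r+1}(j)$. Hence $y\ge0$, and $(a_x+t)y(x)\ge h_j^r(x)$ for $x\in\Sigma_r(j)$. Moreover,
$$y(j)=y^T(A_tg_j^r+h_j^r)=(h_j^r-h_j^{r+1})^Tg_j^r+y^Th_j^r=y^Th_j^r,$$
because both residuals vanish on the support of $g_j^r$. The claim follows.
\end{proof}

The errors of the two approximations are governed by
$$Z=\sum_{\substack{i\sim j\\ i\ne j}}G_{ij},\qquad D_r=\sum_{j=1}^n\big(G_{jj}-g_j^r(j)\big),$$
where the first sum is over ordered pairs. We have $Z\ge0$, and $D_1\ge D_2\ge\dots\ge0$ by Lemma~\ref{lem:local}.

\begin{proposition}\label{prop:encl}
For $d,r\ge1$ and $f=f_\alpha$,
$$\tr(f(A))-\T_d(f(A))=\int_0^\infty t^\alpha Z\de t,\qquad
\U_r(f(A))-\tr(f(A))=\int_0^\infty t^\alpha D_r\de t .$$
In particular, $\T_d(f(A))\le\tr(f(A))\le\U_r(f(A))$.
\end{proposition}

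\begin{proof}
The first identity is \eqref{eq:offdiag}, summed over pairs of distinct nodes of the same color. Since $A$ and $A[B_r(j)]$ have the same $(j,j)$ entry, \eqref{eq:f} gives
\begin{equation}\label{eq:diag}
\big[f(A[B_r(j)])\big]_{jj}-[f(A)]_{jj}=\int_0^\infty t^\alpha\big(G_{jj}-g_j^r(j)\big)\de t .
\end{equation}
Summing over $j$ yields the second identity.
\end{proof}

For $\alpha=1$, the inequality $\T_d\le\tr$ is \cite[Proposition~3.6]{BRS}. The next lemma expresses the width of the enclosure as an energy.

\begin{lemma}\label{lem:sweep}
Let $X$ be a set of nodes with pairwise distances larger than $2r$. Put $v=\sum_{j\in X}e_j$ and $\phi=G\sum_{j\in X}h_j^r\ge0$. Then $\phi=Gv$ outside $\bigcup_{j\in X}B_r(j)$, $A_t\phi=0$ outside $\bigcup_{j\in X}\Sigma_r(j)$, and
$$\phi^TA_t\phi=\sum_{j\in X}\phi(j)=v^TGv-\sum_{j\in X}g_j^r(j).$$
\end{lemma}

\begin{proof}
Let $h=\sum_{j\in X}h_j^r$ and $g=\sum_{j\in X}g_j^r$. Then $A_t\phi=h$ and $\phi=Gv-g$, which gives the first two claims. The supports of $h$ and $g$ are disjoint, so $\phi^TA_t\phi=h^T(Gv-g)=v^T\phi=v^TGv-v^Tg$.
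\end{proof}

\section{Error bounds for $M$-matrices}\label{sec:M}

In this section we fix a distance-$d$ coloring with $d\ge2$, and we let $\tau=\sum_xa_x^\alpha$. For $\alpha=1$ we have $\tau=\tr(A)$.

\subsection{A bound for radius one}

For a graph, $\U_1(-A\log A)$ is the Shannon entropy of the normalized degrees. Its distance from $S(A)$ was bounded for unweighted graphs in \cite{LFW}. We need a bound that also covers the probing error, and we obtain it from the Gauss--Radau rule with one free node, written in variational form.

\begin{lemma}\label{lem:base}
We have $\int_0^\infty t^\alpha(Z+D_1)\de t\le\beta_\alpha\tau$, where $\beta_1=\log2$ and $\beta_\alpha=\pi/|\sin\pi\alpha|$ for $\alpha\ne1$.
\end{lemma}

\begin{proof}
Let $\sigma_j=\sum_xc_{jx}^2/a_j$, so that $[A^2]_{jj}=a_j(a_j+\sigma_j)$. Since $AG$ is positive semidefinite, for every vector $z$ we have
$$0\le(v_\ell-A_tz)^TAG(v_\ell-A_tz)=v_\ell^TAGv_\ell-2v_\ell^TAz+z^T(A^2+tA)z .$$
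Take $z=\sum_{j\in V_\ell}e_j/(a_j+\sigma_j+t)$. As $d\ge2$, the submatrices of $A$ and $A^2$ indexed by $V_\ell$ are diagonal, so $v_\ell^TAGv_\ell\ge\sum_{j\in V_\ell}a_j/(a_j+\sigma_j+t)$. Using $tG=I-AG$ and $g_j^1(j)=1/(a_j+t)$, we get
$$t(Z+D_1)=\sum_\ell t\,v_\ell^TGv_\ell-\sum_j\frac{t}{a_j+t}\le\sum_j\Big(\frac{a_j}{a_j+t}-\frac{a_j}{a_j+\sigma_j+t}\Big).$$
The integral in the statement is therefore at most
\begin{equation}\label{eq:radau}
\sum_ja_j\log\Big(1+\frac{\sigma_j}{a_j}\Big)\quad(\alpha=1),\qquad
\beta_\alpha\sum_ja_j\big|(a_j+\sigma_j)^{\alpha-1}-a_j^{\alpha-1}\big|\quad(\alpha\ne1).
\end{equation}

The matrix $N$ with entries $c_{xy}/\sqrt{a_xa_y}$ is symmetric and nonnegative, and $I-N$ is positive semidefinite. By the Perron--Frobenius theorem, $\|N\|_2\le1$. Hence the symmetric matrix $P$ with entries $N_{xy}^2$ has row sums at most one. Since $\sigma=Pa$, we have $\|\sigma\|_q\le\|a\|_q$ for all $q\ge1$.

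For $\alpha=1$, we use $\log(1+y)\le\log2+(y-1)/2$ and $\|\sigma\|_1\le\|a\|_1$ in \eqref{eq:radau}. For $\alpha<1$, the $j$-th term of the second sum is at most $a_j^\alpha$. For $\alpha>1$ it is at most $a_j\sigma_j^{\alpha-1}$, and $\sum_ja_j\sigma_j^{\alpha-1}\le\|a\|_\alpha\|\sigma\|_\alpha^{\alpha-1}\le\tau$ by H\"older's inequality.
\end{proof}

\subsection{Comparison of different radii}

We begin with a lower bound for the energy of a local solution.

\begin{lemma}\label{lem:energy}
If $\phi\ge0$ and $A_t\phi$ vanishes on a set $Y$, then
$$\sum_{x\in Y}\frac{t(a_x+t)}{a_x}\,\phi(x)^2\le\phi^TA_t\phi .$$
\end{lemma}

\begin{proof}
Put $\psi_x=\phi(x)/u_x$, $\kappa_{xy}=c_{xy}u_xu_y$ and $\epsilon_x=\sum_y\kappa_{xy}(\psi_y-\psi_x)_+^2$. Then
$$\phi^TA\phi=\sum_{x<y}\kappa_{xy}(\psi_x-\psi_y)^2+\sum_xu_x[Au]_x\psi_x^2\ge\sum_x\epsilon_x .$$
For $x\in Y$, the equation $u_x[A_t\phi]_x=0$ reads
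$$\big(tu_x^2+u_x[Au]_x\big)\psi_x=\sum_y\kappa_{xy}(\psi_y-\psi_x).$$
Since $Au\ge0$, we have $\sum_y\kappa_{xy}\le a_xu_x^2$, and the Cauchy--Schwarz inequality gives $tu_x^2\psi_x\le u_x\sqrt{a_x\epsilon_x}$. Thus $\epsilon_x\ge t^2\phi(x)^2/a_x$. Adding $t\|\phi\|_2^2$ proves the claim.
\end{proof}

The following lemma is the main step. Define
$$W_r=D_r+Z/2 .$$
We distribute the sum of these quantities over many radii among the nodes. The charge of each node is bounded independently of the number of radii.

\begin{lemma}\label{lem:key}
Let $1\le r<R$. There are continuous functions $\nu_x=\nu_x(t)$ such that
$$\sum_x\nu_x=\sum_{q=r+1}^RW_q,\qquad 0\le\nu_x\le\frac1t,\qquad \sum_x\sqrt{\frac t{a_x}}\;\nu_x\le W_r .$$
\end{lemma}

\begin{proof}
Number the nodes so that $u_1\le\dots\le u_n$, and let
$$p_j=\sum_{i\sim j,\ i\ge j}Ge_i\ge0 .$$
Let $q\le R$. By Lemma~\ref{lem:local}(a), $(h_j^q)^TGe_i=G_{ij}-g_j^q(i)$, and $g_j^q(i)=0$ if $i\sim j$ and $i\ne j$. Consequently,
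\begin{equation}\label{eq:W}
\sum_j(h_j^q)^Tp_j=D_q+\sum_{i\sim j,\ i>j}G_{ij}=W_q .
\end{equation}
Let $J(x)=\{j:r<\dist(x,j)\le R\}$. For $j\in J(x)$ write $h_j(x)=h_j^q(x)$ with $q=\dist(x,j)$, and define
$$\nu_x=\sum_{j\in J(x)}h_j(x)\,p_j(x).$$
The first claim follows by summing \eqref{eq:W} over $q=r+1,\dots,R$.

The nodes in $J(x)$ have distinct colors, because $2R\le d$. Therefore each $i$ occurs at most once in the double sum below. By Lemma~\ref{lem:local}(b), the ordering of the nodes, and \eqref{eq:Gu},
$$\nu_x\le\sum_{j\in J(x)}\ \sum_{i\sim j,\ i\ge j}\frac{u_j}{u_x}G_{xi}\le\sum_i\frac{u_i}{u_x}G_{xi}\le\frac1t .$$

For the last claim, the Cauchy--Schwarz inequality gives $\sum_x\sqrt{t/a_x}\,\nu_x\le\sqrt{Q_1Q_2}$, where
$$Q_1=\sum_x\sum_{j\in J(x)}\frac{h_j(x)^2}{a_x+t},\qquad
Q_2=\sum_x\sum_{j\in J(x)}\frac{t(a_x+t)}{a_x}\,p_j(x)^2 .$$
By Lemma~\ref{lem:local}(c), $Q_1\le\sum_{q=r+1}^R(D_q-D_{q+1})\le D_r$.

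To bound $Q_2$, let $\phi_\ell$ be the vector of Lemma~\ref{lem:sweep} for the set $V_\ell$ and the radius $r$. Let $Y_\ell$ be the set of nodes $x$ for which $J(x)$ contains a node $j\in V_\ell$, necessarily unique. Such an $x$ is at distance larger than $r$ from $j$, and at distance at least $d+1-R>r$ from the other nodes of $V_\ell$. Hence $[A_t\phi_\ell]_x=0$ and $p_j(x)\le[Gv_\ell]_x=\phi_\ell(x)$. Lemmas~\ref{lem:energy} and~\ref{lem:sweep} now give
$$Q_2\le\sum_\ell\sum_{x\in Y_\ell}\frac{t(a_x+t)}{a_x}\phi_\ell(x)^2\le\sum_\ell\phi_\ell^TA_t\phi_\ell=Z+D_r .$$
Finally, $\sqrt{D_r(Z+D_r)}\le D_r+Z/2=W_r$.
\end{proof}

\subsection{Convergence}

We will use twice an elementary estimate. If $p$ is an integer and $k=p/3+\eta$ is the integer nearest to $p/3$, then $|\eta|\le1/3$ and, for $p>0$,
\begin{equation}\label{eq:third}
k(p-k)^2=\frac{4p^3}{27}-p\eta^2+\eta^3\ge\frac{4p^3-3p-1}{27}.
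\end{equation}

\begin{theorem}\label{thm:main}
Let $A$ be a symmetric $M$-matrix, let $d\ge2$ and $R=\lfloor d/2\rfloor$, and consider any distance-$d$ coloring. Then $\T_d(-A\log A)\le S(A)\le\U_R(-A\log A)$, and
\begin{equation}\label{eq:main}
\U_R(-A\log A)-\T_d(-A\log A)\le\min\Big\{\log2,\ \frac{2000}{(d+5)^3}\Big\}\tr(A).
\end{equation}
More generally, for each $0<\alpha<2$ there is a constant $C_\alpha$, depending only on $\alpha$, such that
\begin{equation}\label{eq:mainalpha}
\U_R(f_\alpha(A))-\T_d(f_\alpha(A))\le\frac{C_\alpha}{d^{1+2\alpha}}\sum_{x=1}^n[A]_{xx}^\alpha .
\end{equation}
\end{theorem}

\begin{proof}
Define
$$w_r=\frac1\tau\int_0^\infty t^\alpha W_r\de t,\qquad I_r=w_{r+1}+\dots+w_R,$$
and let $E=\tau^{-1}\int_0^\infty t^\alpha(Z+D_R)\de t$. By Proposition~\ref{prop:encl}, the width of the enclosure is $\tau E$. The $w_r$ are nonincreasing, and by Lemma~\ref{lem:base} both $w_1$ and $E$ are at most $\beta_\alpha$. Moreover,
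\begin{equation}\label{eq:E}
E\le2w_R\le\frac{2I_r}{R-r},\qquad 1\le r<R .
\end{equation}

Fix $1\le r<R$ and $\lambda>0$. Since $0\le\nu_x\le1/t$,
$$\nu_x\le\frac1\lambda\sqrt{\frac t{a_x}}\,\nu_x+\frac1t\Big(1-\frac1\lambda\sqrt{\frac t{a_x}}\Big)_+ .$$
We multiply by $t^\alpha$, integrate, and sum over $x$. The last term contributes $\gamma(\lambda^2a_x)^\alpha$ for each $x$, where $\gamma=1/(\alpha(2\alpha+1))$. Lemma~\ref{lem:key} then yields
\begin{equation}\label{eq:rec}
I_r\le\frac{w_r}{\lambda}+\gamma\lambda^{2\alpha}.
\end{equation}
This is a recurrence, because $w_r=I_{r-1}-I_r$ for $r\ge2$.

\emph{The case $\alpha=1$.} Minimizing over $\lambda$ in \eqref{eq:rec} gives $I_r\le(3w_r/2)^{2/3}$. Hence
$$I_1\le\Big(\frac32\log2\Big)^{2/3}<\frac{18}{16},\qquad I_{r-1}\ge I_r+\frac23I_r^{3/2}\quad(2\le r<R).$$
We claim that $I_r\le18/(r+3)^2$ for $1\le r<R$. Otherwise, let $r\ge2$ be the first index at which this fails, and put $m=r+3\ge5$. Then
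$$I_{r-1}>\frac{18}{m^2}\Big(1+\frac{2\sqrt2}{m}\Big)\ge\frac{18}{(m-1)^2},$$
where the last step holds because $m(2m-1)/(m-1)^2\le45/16<2\sqrt2$. This contradicts the choice of $r$.

If $d\le9$, then \eqref{eq:main} follows from $E\le\log2<2000/14^3$. If $d\ge10$, put $p=R+3\ge8$ and let $k$ be the integer nearest to $p/3$. Then $1\le k<R$, and $k(p-k)^2\ge0.146\,p^3$ by \eqref{eq:third}. Taking $r=R-k$ in \eqref{eq:E} and using $p\ge(d+5)/2$, we get
$$E\le\frac{36}{k(p-k)^2}\le\frac{250}{p^3}\le\frac{2000}{(d+5)^3}.$$

\emph{General $\alpha$.} For $R=1$ it is enough to use $E\le\beta_\alpha$. Let $R\ge2$ and $K=\max\{\beta_\alpha+\gamma,\ 32^{2\alpha+1}\gamma/2\}$. We show by induction that $I_r\le Kr^{-2\alpha}$ for $1\le r<R$. For $r=1$, take $\lambda=1$ in \eqref{eq:rec}. For $r\ge2$, take $\lambda=32/r$ and note that $(r/(r-1))^{2\alpha}\le(1+2/r)^4\le1+30/r$. Then
$$\Big(1+\frac{32}r\Big)I_r\le I_{r-1}+\gamma\Big(\frac{32}r\Big)^{2\alpha+1}\le Kr^{-2\alpha}\Big(1+\frac{30}r+\frac2r\Big),$$
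which completes the induction. Now \eqref{eq:E} with $r=\lfloor R/2\rfloor$ gives \eqref{eq:mainalpha}.
\end{proof}

The bound on the probing error extends to a larger class. The \emph{comparison matrix} $\langle A\rangle$ has diagonal entries $|[A]_{ii}|$ and off-diagonal entries $-|[A]_{ij}|$.

\begin{corollary}\label{cor:H}
Let $A$ be Hermitian with nonnegative diagonal, and suppose that $\langle A\rangle$ is positive semidefinite. Then, for $d\ge2$, $|\tr(f_\alpha(A))-\T_d(f_\alpha(A))|$ is at most the right-hand side of \eqref{eq:mainalpha}, and for $\alpha=1$ at most that of \eqref{eq:main}. In particular, this holds for all diagonally dominant density matrices.
\end{corollary}

\begin{proof}
The matrix $A$ is positive semidefinite, since $z^*Az\ge|z|^T\langle A\rangle|z|$. The Neumann series about the diagonal shows that $|(A+tI)^{-1}|\le(\langle A\rangle+tI)^{-1}$ entrywise. By \eqref{eq:offdiag}, the probing error for $A$ is bounded in modulus by the one for $\langle A\rangle$, which has the same graph and the same diagonal.
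\end{proof}

\begin{remark}
For $\alpha\ne1$, \eqref{eq:mainalpha} bounds the \emph{relative} error in $\tr(A^\alpha)$. Indeed, $\T_d$ and $\U_R$ are exact for the linear term of $f_\alpha$, and $\tau\le2\tr(A^\alpha)$. For $\alpha>1$ the latter follows from Jensen's inequality. For $\alpha<1$, the bound $\|N\|_2\le1$ in the proof of Lemma~\ref{lem:base} gives $A\preceq2\diag(a)$. If $A$ is nonsingular, operator monotonicity then gives $\tr(A\,A^{\alpha-1})\ge2^{\alpha-1}\tau$, and the singular case follows by continuity. Thus the R\'enyi entropy $\log\tr(A^\alpha)/(1-\alpha)$ of a unit-trace $M$-matrix is determined by probing up to $O(d^{-1-2\alpha})$, uniformly in $A$.
\end{remark}

\begin{remark}
Compared with Theorem~\ref{thm:old}, the bound \eqref{eq:main} gains a power of $d$ and replaces $nb$ by $\tr(A)$. The ratio $nb/\tr(A)$ is unbounded over graphs, and it is about $150$ for the network \texttt{loc-Brightkite} in \cite[Table~1]{BRS}. We have not optimized the constant $2000$, and for nearly regular graphs and moderate $d$ the older bound is smaller. The next section gives a much better constant for such graphs.
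\end{remark}

\section{Graph Laplacians with bounded degrees}\label{sec:lap}

Let $A=L$ be a weighted graph Laplacian, so that $a_x=\sum_yc_{xy}$, and let $\delta=\max_xa_x$. For $t>0$ define $\theta>0$ by $\cosh\theta=1+t/\delta$. The energy of a positive local solution grows at least linearly at first, and at least geometrically afterwards.

\begin{lemma}\label{lem:growth}
Let $\phi\ge0$ satisfy $(L+tI)\phi=0$ on $B_R(j)$. For $0\le r\le R$ let
$$F_r=t\sum_x\phi(x)^2+\sum_{x<y}c_{xy}(\phi(x)-\phi(y))^2,$$
where the sums are restricted to nodes at distance at most $r$ from $j$. Then $F_R\ge tk\,e^{2\theta(R-k)}\phi(j)^2$ for $1\le k\le R$.
\end{lemma}

\begin{proof}
Let $\eta=t/\delta$. Write $\sum^{(r)}$ for the sum over $x\in\Sigma_r(j)$ and $y\in\Sigma_{r+1}(j)$, with the convention $\Sigma_0(j)=\{j\}$, and define
$$\widetilde F_r=F_r-\eta{\sum}^{(r)}c_{xy}\phi(x)^2\le F_r .$$
Let $r<R$. Multiplying the equation by $\phi$ and summing over the nodes within distance $r$ of $j$ gives $F_r=\sum^{(r)}c_{xy}\phi(x)(\phi(y)-\phi(x))$. Therefore
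$$\widetilde F_r={\sum}^{(r)}c_{xy}\big(\phi(x)\phi(y)-\phi(x)^2\cosh\theta\big).$$
The edges joining a node of $\Sigma_{r+1}(j)$ to the two adjacent spheres have total weight at most $\delta=t/\eta$. Hence
\begin{align*}
\widetilde F_{r+1}&\ge F_r+{\sum}^{(r)}c_{xy}\big((\phi(y)-\phi(x))^2+\eta\,\phi(y)^2\big)\\
&={\sum}^{(r)}c_{xy}\big(\phi(y)^2\cosh\theta-\phi(x)\phi(y)\big).
\end{align*}
The first line shows that $\widetilde F_{r+1}\ge F_r$. The second shows that
$$\widetilde F_{r+1}-e^{2\theta}\widetilde F_r\ge\cosh\theta\,{\sum}^{(r)}c_{xy}\big(\phi(y)-e^\theta\phi(x)\big)^2\ge0 .$$
Thus $F_R\ge e^{2\theta(R-k)}\widetilde F_k\ge e^{2\theta(R-k)}F_{k-1}$.

We may assume $\phi(j)>0$. On $B_R(j)$ we have $(a_x+t)\phi(x)=\sum_yc_{xy}\phi(y)$. So, for $r\le R$, the maximum of $\phi$ over the nodes within distance $r$ of $j$ is attained on $\Sigma_r(j)$. Each of the spheres of radii $0,\dots,k-1$ therefore contains a node with $\phi\ge\phi(j)$, and $F_{k-1}\ge tk\,\phi(j)^2$.
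\end{proof}

\begin{theorem}\label{thm:lap}
Let $R\ge3$, let $X$ be a set of nodes with pairwise distances larger than $2R$, and let $v=\sum_{j\in X}e_j$. Then
\begin{equation}\label{eq:lap}
\sum_{j\in X}\big[f_\alpha(L[B_R(j)])\big]_{jj}-v^Tf_\alpha(L)v\le\frac{K_\alpha\,\delta^\alpha}{R^{1+2\alpha}}\,|X|,
\end{equation}
where $K_\alpha$ depends only on $\alpha$ and $K_1=2$. In particular, for any distance-$d$ coloring with $d\ge6$,
$$\U_R(-L\log L)-\T_d(-L\log L)\le\frac{16\,n\delta}{(d-1)^3}.$$
\end{theorem}

\begin{proof}
Let $\phi$ be the vector of Lemma~\ref{lem:sweep} with $r=R$, and let $\Phi=\sum_{j\in X}\phi(j)$. By \eqref{eq:offdiag} and \eqref{eq:diag}, the left-hand side of \eqref{eq:lap} equals $\int_0^\infty t^\alpha\Phi\de t$. Let $k$ be the integer nearest to $R/3$ and put $m=R-k\ge2$. The sets $B_R(j)\cup\Sigma_R(j)$, $j\in X$, are disjoint, so Lemmas~\ref{lem:sweep} and~\ref{lem:growth} give
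$$\Phi=\phi^T(L+tI)\phi\ge tk\,e^{2m\theta}\sum_{j\in X}\phi(j)^2\ge tk\,e^{2m\theta}\,\frac{\Phi^2}{|X|}.$$
Hence $\int_0^\infty t^\alpha\Phi\de t\le(|X|/k)\int_0^\infty t^{\alpha-1}e^{-2m\theta}\de t$.

For $\alpha=1$ the last integral is $\delta\int_0^\infty e^{-2m\theta}\sinh\theta\de\theta=\delta/(4m^2-1)$. If $R=3$, then $k(4m^2-1)=15\ge R^3/2$. If $R\ge4$, then by \eqref{eq:third}
$$k(4m^2-1)\ge\frac{16R^3-21R-13}{27}\ge\frac{R^3}2 .$$
For general $\alpha$, integration by parts and the inequality $t\le\delta\theta^2e^\theta/2$ give
$$\int_0^\infty t^{\alpha-1}e^{-2m\theta}\de t=\frac{2m}\alpha\int_0^\infty t^\alpha e^{-2m\theta}\de\theta\le\frac{2m}{\alpha}\Big(\frac\delta2\Big)^\alpha\frac{\Gamma(2\alpha+1)}{(2m-\alpha)^{2\alpha+1}}.$$
Since $2m-\alpha\ge m$, and both $k$ and $m$ are comparable to $R$, this proves \eqref{eq:lap}. The last claim follows by summing over the colors.
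\end{proof}

\begin{corollary}\label{cor:decay}
For $0<\alpha<2$ there is a constant $K'_\alpha$ such that, for every weighted graph Laplacian and all $i\ne j$,
$$|[L^\alpha]_{ij}|\le K'_\alpha\,\delta^\alpha\dist(i,j)^{-1-2\alpha}.$$
\end{corollary}

\begin{proof}
If $\dist(i,j)\le6$, use $\|L^\alpha\|_2\le(2\delta)^\alpha$. Otherwise we may assume that the distance is finite and that $\alpha\ne1$, since the entry is zero in the remaining cases. Apply \eqref{eq:lap} with $X=\{i,j\}$ and $R=\lfloor(\dist(i,j)-1)/2\rfloor$. By \eqref{eq:offdiag} and \eqref{eq:diag}, its left-hand side is at least $2|[f_\alpha(L)]_{ij}|$.
\end{proof}

\begin{remark}
For $0<\alpha<1$, a decay of order $\dist(i,j)^{-\alpha}$ was proved in \cite{BBDS}. It was improved to $\dist(i,j)^{-2\alpha}$ in \cite[Theorem~3.3]{Sch}, and the rate $\dist(i,j)^{-4\alpha}$ was conjectured in \cite[Section~4.2]{Sch} on the basis of the case $\alpha=1/2$ on cycles. Corollary~\ref{cor:decay} proves the conjecture for $\alpha\le1/2$. By Example~\ref{ex:cycle} below, the exponent $-1-2\alpha$ is optimal, so the conjecture is false for $\alpha>1/2$.
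\end{remark}

\section{Sharpness of the bounds}\label{sec:sharp}

For $d\ge1$ we have $\T_d(A)=\tr(A)$, so the probing error for the entropy is homogeneous of degree one in $A$. We can therefore normalize the examples at the end.

\subsection{Graph Laplacians}

\begin{example}\label{ex:cycle}
Let $d\ge2$ and $p=d+1$. Let $L$ be the Laplacian of the cycle with $n=2p$ nodes, and give each pair of antipodal nodes its own color. With $t=2\cosh\theta-2$, direct substitution shows that
$$G_{i,i+k}=\frac{\cosh((p-k)\theta)}{2\sinh\theta\,\sinh p\theta},\qquad 0\le k\le 2p .$$
By \eqref{eq:offdiag}, the probing error for $f_\alpha$ is $n$ times
$$-[f_\alpha(L)]_{i,i+p}=\int_0^\infty\frac{(2\cosh\theta-2)^\alpha}{\sinh p\theta}\de\theta\ge\frac1{p^{1+2\alpha}}\int_0^\infty\frac{y^{2\alpha}}{\sinh y}\de y .$$
Since $\delta=2$ and $\tau=2^\alpha n$, the exponents in Theorems~\ref{thm:main} and~\ref{thm:lap} and in Corollary~\ref{cor:decay} (for $\alpha\neq1$) cannot be improved. For $\alpha=1$ the last integral is $7\zeta(3)/2>4$. The error for $L/\tr(L)$ is thus larger than $2/(d+1)^3$, which completes the proof of \eqref{eq:intro}.
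\end{example}

\begin{example}
The hypothesis $d\ge2$ is needed. The Laplacian of the star with $n\ge3$ nodes has eigenvalues $0$, $n$, and $1$ with multiplicity $n-2$. Give one color to the center and another to all the leaves. The projection of either probing vector on the eigenvector for $n$ has squared norm $1-1/n$. Hence $\T_1(L\log L)=2(n-1)\log n$, while $\tr(L\log L)=n\log n$. The error for $L/\tr(L)$ is $(n-2)\log n/(2n-2)$, which is unbounded.
\end{example}

\subsection{General density matrices}

Without a hypothesis such as the one in Corollary~\ref{cor:H}, there is no bound independent of the dimension.

\begin{example}
Let $\rho=L/\tr(L)$ be the matrix of Example~\ref{ex:cycle}, with probing error $\varepsilon>0$, and let $A=\rho^{\otimes m}$. One step in the graph of $A$ moves each coordinate along at most one edge of the cycle. The product coloring is therefore a distance-$d$ coloring, and its probing vectors are Kronecker products of those for $\rho$. With $f=f_1$,
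$$f(A)=\sum_{k=1}^m\rho^{\otimes(k-1)}\otimes f(\rho)\otimes\rho^{\otimes(m-k)} .$$
Since $\T_d(\rho)=\tr(\rho)=1$, the error for the density matrix $A$ is $m\varepsilon$. It is unbounded for every fixed $d$.
\end{example}

The cubic rate also fails for general matrices, even if one keeps the factor $nb$ of Theorem~\ref{thm:old}.

\begin{example}\label{ex:cube}
Let $m=d+1\ge2$, let $H$ be the adjacency matrix of the hypercube $\{0,1\}^{2m}$, and let $A=H^2/4$. Then $A$ is positive semidefinite, $n=4^m$, and $b=\|A\|_2=m^2$. Antipodal nodes $x,\bar x$ are at distance $m$ in the graph of $A$, so the antipodal pairs form a distance-$d$ coloring. Diagonalizing $H$ by characters gives
$$G_{x\bar x}=\frac{(-1)^m}{4^m}\sum_{k=-m}^m\binom{2m}{m+k}\frac{(-1)^k}{t+k^2}=\frac{(-1)^m}{4^m}\,\frac{(2m)!}{t\prod_{k=1}^m(t+k^2)},$$
where the second equality is checked by comparing residues in $t$. We now use \eqref{eq:offdiag}, together with $4^{-m}\binom{2m}{m}\ge1/(2\sqrt m)$ and $\prod_k(1+t/k^2)\le e^{\pi^2t/6}$, to obtain
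$$|S(A)-\T_d(-A\log A)|=\frac n{4^m}\binom{2m}m\int_0^\infty\frac{\mathrm{d}t}{\prod_{k=1}^m(1+t/k^2)}\ge\frac3{\pi^2}\,\frac{nb}{(d+1)^{5/2}} .$$
\end{example}

\section{Implementation aspects}\label{sec:impl}

The upper bound $\U_R$ can be computed from the coloring already used for $\T_d$. Let $A_\ell$ be the principal submatrix of $A$ indexed by $\bigcup_{j\in V_\ell}B_R(j)$. These balls are disjoint and no edge joins two of them, so $A_\ell$ is block diagonal. Restricting $v_\ell$ to this index set, we have
$$\U_R(f(A))=\sum_{\ell=1}^sv_\ell^Tf(A_\ell)v_\ell .$$
The enclosure therefore costs $s$ additional quadratic forms, with matrices that are no larger than $A$ and whose spectra lie in the spectral interval of $A$. They can be evaluated by the Krylov methods of \cite[Section~4]{BRS}, whose errors must be added to the width of the enclosure.

For a unit-trace $M$-matrix and an absolute tolerance $\epsilon$, one can accept $d$ as soon as $\U_R-\T_d\le\epsilon$. This test is rigorous, and by Theorem~\ref{thm:main} it succeeds for every $d\ge2$ with $d+5\ge(2000/\epsilon)^{1/3}$. For instance, a matrix with bandwidth $\beta$ has a distance-$d$ coloring with $d\beta+1$ colors. Then $O(\beta\epsilon^{-1/3})$ quadratic forms suffice, whereas Theorem~\ref{thm:old} gives $O(\beta(nb/\epsilon)^{1/2})$. We have not tested the enclosure numerically.

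\section{Conclusions}\label{sec:concl}

We have shown that the worst-case error of distance-$d$ probing for the entropy of a weighted graph is of order $d^{-3}$, uniformly over all graphs and colorings. This gives a theoretical basis for the exponent $k=3$ observed in \cite{BRS}. The result holds for all symmetric $M$-matrices, extends to R\'enyi entropies, and applies to a computable two-sided enclosure. The gain over polynomial approximation depends on the sign structure of the matrix. For general positive semidefinite matrices, Example~\ref{ex:cube} and Theorem~\ref{thm:old} place the worst-case error, divided by $nb$, between the orders $d^{-5/2}$ and $d^{-2}$. We leave open the exact rate in that setting, as well as the best constant in \eqref{eq:intro}.

\end{document}
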